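\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}

\newcommand{\Cu}{C_{\uparrow}}
\newcommand{\Cd}{C_{\downarrow}}
\newcommand{\Ku}{K_{\uparrow}}
\newcommand{\Kd}{K_{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\Nat}{\mathbb{N}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\del}{\mathsf{del}}
\newcommand{\ins}{\mathsf{ins}}
\newcommand{\push}{\mathit{push}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\val}{\mathit{val}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\inc}[1]{#1{+}{+}}
\newcommand{\dec}[1]{#1{-}{-}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\FF}{\mathbf{F}}

\begin{document}

\title{On the complexity of guarded fixpoints\\ over the bare subword ordering}
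\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Guarded fixpoints over the bare subword ordering}
\institute{}
\maketitle

\begin{abstract}
We determine the cost of the guarded fixpoint terms of Baier, Bertrand and
Schnoebelen when they can only refer to the subword ordering. Terms are built
from Boolean operations, upward and downward closures and kernels, and tests
for subwords of length at most two. There is no transition relation. Over any
fixed alphabet with $k\geq 2$ letters, model checking is
$\FF_{\omega^{k-1}+1}$-complete, and plain fixpoint iteration attains this
bound. The problem becomes primitive recursive exactly when no closure is
available together with the kernel of the same direction. With all four
operators and no guardedness condition, it is undecidable.
\end{abstract}

\section{Introduction}

The \emph{subword ordering} is behind most decidability results for systems
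that communicate over unreliable channels. By Higman's Lemma, an increasing
sequence of upward-closed languages is eventually constant. This is why the
set
\begin{gather}
\tag{*}\label{eq-pre}
\mu X.\,V\cup \mathit{Pre}(\Cu(X))
\end{gather}
of configurations from which a lossy channel system can reach $V$ can be
computed by iteration. Here $\Cu$ denotes upward closure.

Baier, Bertrand and Schnoebelen~\cite{BBS06,BS13} turned this argument into a
general theorem. They consider effective algebras of monotonic operators over
a well-quasi-ordering, always including the closures $\Cu,\Cd$ and the kernels
$\Ku,\Kd$. A term is \emph{guarded} when its least-fixpoint variables occur
under $\Cu$ or $\Ku$, and its greatest-fixpoint variables under $\Cd$ or
$\Kd$. They prove that every guarded term can be evaluated by finitely many
iterations.

The theorem does not say how many. For \eqref{eq-pre} the number is known to be
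enormous~\cite{CS08}, but the proofs of this fact put the work into
$\mathit{Pre}$: the channel system computes, and the closure only makes it
unreliable. One may therefore hope for a much better bound in poorer algebras.
The extreme case is the \emph{bare} algebra, which has only the four mandatory
operators, the Boolean operations, and a few constants. Without fixpoints, its
terms can be evaluated in elementary time~\cite{KS19}.

\paragraph*{\bf Our contribution.}
We show that this hope fails, and we find the exact bound. Fix an alphabet
with $k\geq2$ letters, and take as constants the tests for subwords of length
at most two. Then model checking guarded terms in the bare algebra is complete
for the fast-growing class $\FF_{\omega^{k-1}+1}$. Thus the problem is beyond
Ackermannian time for one fixed structure, the binary words under the subword
ordering with six nontrivial predicates. The lower bound needs no alternation
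of fixpoints. The upper bound is achieved by the procedure of~\cite{BBS06},
with arbitrary alternation.

The cause is that \cite{BBS06} accepts both closures and kernels as guards. A
closure deletes letters, a kernel inserts them, and together they can edit a
word at its two ends. We prove that this combination is necessary: if a set of
operators contains neither $\{\Cu,\Ku\}$ nor $\{\Cd,\Kd\}$, its guarded terms
are evaluated in primitive recursive time. We also show that, with either
pair, dropping guardedness leads to undecidability.

\paragraph*{\bf Related work.}
Chambart and Schnoebelen~\cite{CS08} proved that lossy channel systems are
hyper-Ackermannian. Schmitz and Schnoebelen~\cite{SS11} gave upper bounds for
each alphabet size, and noted that four channels with emptiness tests reach
level $\omega^{k-1}$ with $k$ letters. For a single word over $k\geq4$
letters, Karandikar and Schmitz~\cite{KS13} proved that lossy rewriting by a
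rational relation is $\FF_{\omega^{k-2}}$-hard and in $\FF_{\omega^{k-1}}$.
All these results have a transition relation as input. Our lower bound has
none, and it lies above the upper bound of~\cite{KS13}. The rewriting rules in
section~\ref{sec-lower} are adapted from the ordinal codes of~\cite{CS08,KS13}.

The existential theory of the subword ordering with constants is undecidable
over two letters~\cite{HSZ17}, while the two-variable fragment is
elementary~\cite{KS19}. Our terms add monadic fixpoints to a part of the
latter fragment. Addressing a factor by counting separators is a device found
in~\cite{KS19}. For the upper bounds we use the length function theorem
of~\cite{SS11}, a decomposition of regular languages into directed sets that
is familiar from separability problems~\cite{CMM13,GS16}, and the idea of
tracing ideals backward through an iteration, taken from~\cite{LS21}.

\section{The bare calculus}
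\label{sec-bare}

We fix $k\geq2$ and $\Sigma=\{0,\ldots,k-1\}$. All implicit constants may
depend on $k$. We write $u\sqsubseteq v$ when $u$ is a (scattered) subword of
$v$, and let $\up u=\{v\mid u\sqsubseteq v\}$. For $V\subseteq\Sigma^*$, a
word is in $\Cu(V)$ if some subword of it is in $V$, and in $\Kd(V)$ if all
its subwords are. It is in $\Cd(V)$ if some superword of it is in $V$, and in
$\Ku(V)$ if all its superwords are. With $\overline V=\Sigma^*\setminus V$, we
have $\overline{\Ku(V)}=\Cd(\overline V)$ and
$\overline{\Kd(V)}=\Cu(\overline V)$.

\paragraph*{\bf Terms.}
For $S\subseteq\{\Cu,\Cd,\Ku,\Kd\}$, the terms of $L_\mu(S)$ are given by
\[
\phi::=\up u\mid X\mid \phi\cup\phi\mid\phi\cap\phi\mid G(\phi)
\mid\mu X.\phi\mid\nu X.\phi\mid\overline{\psi},
\]
where $|u|\leq2$, $G\in S$, and $\psi$ is a \emph{closed} term. The semantics
$\sem\phi\subseteq\Sigma^*$ is the usual one~\cite{AN01}. We call $S$
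\emph{mixed} if it contains $\{\Cu,\Ku\}$ or $\{\Cd,\Kd\}$.

\begin{definition}[Guardedness~\cite{BBS06}]
A variable is \emph{upward-guarded} in a term if each of its free occurrences
lies under a $\Cu$ or a $\Ku$. It is \emph{downward-guarded} if each lies under
a $\Cd$ or a $\Kd$. A term is \emph{guarded} if $X$ is upward-guarded in
$\psi$ for every subterm $\mu X.\psi$, and downward-guarded in $\psi$ for
every subterm $\nu X.\psi$.
\end{definition}

The \emph{dual} of a term exchanges $\cup$ with $\cap$, $\mu$ with $\nu$,
$\Cu$ with $\Kd$, and $\Ku$ with $\Cd$, and complements the constants. It
denotes the complement of the term, provided the values of the free variables
are complemented too. It is guarded when the term is. Hence every closed term
over $\{\Cu,\Ku\}$ has an equivalent over $\{\Cd,\Kd\}$, the complement of its
dual. Also, with all four operators, complements can be pushed to the
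constants, so that our guarded terms are instances of those in~\cite{BBS06}.

The \emph{iterative procedure} of~\cite[Theorem~2.4]{BBS06} evaluates
$\mu X.\psi$ through its \emph{approximants}
$\emptyset,\sem\psi(\emptyset),\sem\psi^2(\emptyset),\ldots$, each computed
recursively, until two consecutive ones are equal. For $\nu X.\psi$ it starts
from $\Sigma^*$. It terminates on guarded terms. For closed guarded $\phi$, it
therefore decides \emph{model checking} ($w\in\sem\phi$?),
\emph{satisfiability} ($\sem\phi\neq\emptyset$?) and \emph{universality}
($\sem\phi=\Sigma^*$?).

\paragraph*{\bf Fast-growing classes.}
We follow~\cite{Sch16}. Let $F_0(x)=x+1$ and
$F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$, where the exponent denotes iteration. When
$\alpha$ is a multiple of $\omega^{j+1}$, let
$F_{\alpha+\omega^{j+1}}(x)=F_{\alpha+\omega^j\cdot(x+1)}(x)$. Throughout the
paper
\[
F:=F_{\omega^{k-1}},\qquad\text{so that}\qquad
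F_{\omega^{k-1}+1}(n)=F^{n+1}(n).
\]
The class $\mathcal F_{\omega^{k-1}}$ consists of the functions computable in
time $F^c$ for some constant $c$. It contains the primitive recursive
functions, and each of its members is bounded by some $F^c$. The class
$\FF_{\omega^{k-1}+1}$ consists of the problems decidable in time
$F_{\omega^{k-1}+1}(p(n))$ for some $p\in\mathcal F_{\omega^{k-1}}$.
Completeness refers to many-one reductions in $\mathcal F_{\omega^{k-1}}$.

\section{Building a channel from closures and kernels}
\label{sec-channel}

The terms constructed in this section and the next are in
$L_\mu(\{\Cu,\Ku\})$. We write $\#$ for the letter $k-1$, call it the
\emph{separator}, and let $\Gamma=\Sigma\setminus\{\#\}$. Let $B_m$ be the set
of words with exactly $m$ separators. Such a word consists of $m+1$
\emph{blocks} from $\Gamma^*$. An embedding between two words of $B_m$ must
match their separators, so it works block by block. A term that can count to
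$m$ can therefore locate the ends of a word in $B_m$.

\subsection{Rulers}

\begin{lemma}
\label{lem-const}
Let $a\neq b$ be letters, $m\geq1$, and let $u,v$ be words with no letter in
common. Then
\begin{align}
\label{eq-concat}
\up uv&=\Cu\Bigl((\up u\cap\up v)\setminus
  \bigcup\{\up dc\mid c\text{ occurs in }u,\ d\text{ occurs in }v\}\Bigr),\\
\label{eq-middle}
\up a^mba&=\Cu\bigl((\up a^mb\cap\up ba)\setminus\up bb\bigr),\\
\label{eq-succ}
\up a^{m+1}&=\Cu\bigl(\overline{\up b}\cap
  \Ku(\overline{\up b}\cup\up a^mb\cup\up baa)\bigr).
\end{align}
\end{lemma}
\begin{proof}
In \eqref{eq-concat}, the argument of $\Cu$ contains $uv$. In each of its words
the letters of $u$ precede the letters of $v$, so $uv$ is a subword. In
\eqref{eq-middle}, the argument contains $a^mba$. Each of its words has a
single $b$, with $m$ letters $a$ before it and one after it.

For \eqref{eq-succ}, let $w$ have no $b$. If $w$ has more than $m$ letters $a$,
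then any $b$ in a superword of $w$ has at least $m$ of them on its left or at
least two on its right. So $w$ is in the kernel. Otherwise, insert a $b$ just
before the last $a$ of $w$, or anywhere if there is none. The result contains
neither $a^mb$ nor $baa$, so $w$ is not in the kernel.
\qed
\end{proof}

By \eqref{eq-concat} and \eqref{eq-succ}, $\up a^n$ is denoted by a term of
size $O(n)$. We shall need much larger numbers, so we work with a parameter
$M\geq1$. A \emph{template} is a term that may use two additional constants,
the \emph{rulers} $\up0^M$ and $\up\#^M$, and that does not otherwise depend on
$M$. A set depending on $M$ is \emph{definable} if one closed fixpoint-free
template denotes it for all $M$.

Let $m=M+i$ for a constant $i\geq0$. By Lemma~\ref{lem-const}, the following
sets are definable:
\begin{itemize}
\item $B_m=\up\#^m\setminus\up\#^{m+1}$;
\item $B_m\cap\up\#^mz$, the words of $B_m$ whose last block has the subword
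$z$, where $z\in\Gamma^*$ has length at most two or is $0^M$;
\item when $i\geq1$, $B_m\cap\up\#^{m-1}c\#$, the words of $B_m$ whose last but
one block contains the letter $c\in\Gamma$.
\end{itemize}

\subsection{Editing the ends of a word}

The \emph{end operations} on $B_m$ are the following partial maps, where
$c\in\Sigma$, together with their mirror images, which act at the left end:
\begin{itemize}
\item $\push_c$ maps $w$ to $wc$;
\item $\pop_c$ maps $wcz$ to $w$, provided $z$ contains neither $c$ nor $\#$;
\item $\mathit{fill}$ maps $w$ to $w0^M$, provided the last block of $w$ is
empty;
\item $\mathit{test}$ maps $w$ to $w$, provided its last block has the subword
$0^M$.
\end{itemize}
Each has a definable domain included in $B_m$, and is monotonic for
$\sqsubseteq$ on that domain.

\begin{lemma}
\label{lem-ends}
Let $m=M+i$ with $i\geq1$ constant, and let $f$ be an end operation on $B_m$.
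There is a fixpoint-free template $\theta_f(X)$, of the form $\Cu(\cdots)$,
such that $\theta_f(U)=\Cu(f^{-1}(U))$ for all upward-closed $U$.
\end{lemma}
\begin{proof}
Say that $\theta(X)$ \emph{takes $w$ to $w'$} if, for all upward-closed $U$,
the set $\theta(U)$ is upward-closed, and contains $w$ iff $U$ contains $w'$.
If $\theta$ takes $w$ to $w'$ and $\theta'$ takes $w'$ to $w''$, then
$\theta(\theta'(X))$ takes $w$ to $w''$.

It is enough to split the domain of $f$ into definable sets $V_1,\ldots,V_n$
and to find templates $\theta_j$ that take every $w\in V_j$ to $f(w)$. We then
let $\theta_f=\Cu(\bigcup_j V_j\cap\theta_j)$. Since $f$ is monotonic, this
$\theta_f$ takes every $w$ in the domain to $f(w)$.

For a definable $T$, let
\[
\del_T(X)=\Cu(T\cap X),\qquad \ins_T(X)=\Ku(\overline T\cup X).
\]
If $w$ has a greatest subword in $T$, then $\del_T$ takes $w$ to it. If $w$ has
a least superword in $T$, then $\ins_T$ takes $w$ to it. This gives five basic
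moves. In each, $T$ consists of the words that have as many separators as the
intended result and satisfy the stated condition. In (c)--(e), $w$ ends with a
letter of $\Gamma$.
\begin{enumerate}
\item[(a)] Erase the last, or last but one, block. Use $\del_T$ with the
condition that this block is empty.
\item[(b)] Write a letter of $\Gamma$ in the last, or last but one, block when
it is empty, or write $0^M$ in an empty last block. Use $\ins_T$ with the
condition that this block has the required subword.
\item[(c)] Take $w$ to $w\#$. Use $\ins_T$ with the condition that the last
block is empty. Indeed, $w\sqsubseteq v\#$ implies $w\sqsubseteq v$, hence
$w\#\sqsubseteq v\#$.
\item[(d)] Take $w\#$ to $w$. Use $\del_T$ with the condition that the last
block is nonempty. A subword of $w\#$ that ends in $\Gamma$ is a subword of
$w$.
\item[(e)] Take $w\#c$ to $wc$, for $c\in\Gamma$. Use $\del_T$ with the
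condition that the last block has length at least two. An embedding of such a
word in $w\#c$ cannot use the displayed separator.
\end{enumerate}
Moves (a) and (b) are correct because embeddings work block by block.

Now $\mathit{fill}$ is move (b), and $\mathit{test}$ needs no move. For the
other operations there are two cases. With $c\in\Gamma$ and $z\in\Gamma^*$, we
chain the moves as follows:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 & w\text{ ends in }\Gamma & w\text{ ends with }\#\\[2pt]
\push_\# & w\to w\# & w\to w0\to w0\#\to w\#\\
\push_c & w\to w\#\to w\#c\to wc & w\to wc\\
\pop_\# & w\#z\to w\#\to w & w\#z\to w\#\to w0\#\to w0\to w
\end{array}
\]

There remains $\pop_c$ for $c\in\Gamma$, applied to $wcz$. Let $T_n$ be the set
of words in $B_n$ whose last block has no subword $dc$ with $d\in\Gamma$. If
$wcz\in T_m$, then $w$ ends with $\#$ and move (a) does the job. Otherwise $w$
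ends with some $d\in\Gamma$, and we use
$\ins_{T_{m+1}}(\theta_{\pop_\#}(X))$, with $\pop_\#$ acting on $B_{m+1}$. For
$X=U$, this set contains $wcz$ iff $v\in U$ for every superword
$v\#z'\in T_{m+1}$ of $wcz$, where $z'\in\Gamma^*$. An embedding of $wcz$ in
$v\#z'$ cannot send the last letter of $w$ into $z'$, since $z'$ does not
contain $dc$. Hence $w\sqsubseteq v$. The superword $w\#cz$ is in $T_{m+1}$ and
has $v=w$. So the condition is equivalent to $w\in U$.

The left end is symmetric.
\qed
\end{proof}

\subsection{Programs}

A \emph{program} has finitely many locations, one FIFO channel over $\Sigma$,
and counters $x_1,\ldots,x_r$ with $r\geq1$. It is nondeterministic, and its
rules carry instructions
\[
!c,\qquad ?c,\qquad \inc x,\qquad \dec x,\qquad x:=0,\qquad x:=M,\qquad x\geq M?
\]
with their usual meaning; $\dec x$ blocks when $x=0$. Before each step,
counters may decrease and letters of $\Gamma$ may vanish from the channel.
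\emph{Separators are never lost.} Each location $q$ has an offset
$\delta(q)\in\Nat$, which is $1$ for the initial location. We require that
rules $!\#$ increase the offset by one, that rules $?\#$ decrease it by one,
and that other rules preserve it.

A run \emph{on input $n$} starts in the initial location with $\#^{M+1}$ in the
channel, $x_r=n$, and the other counters at zero. Thus the channel has
$M+\delta(q)$ separators at location $q$. The program \emph{accepts} $n$ if
some such run reaches the final location.

\begin{proposition}
\label{prop-prog}
From a program $P$ one can compute, in elementary time,
\begin{enumerate}
\item a closed guarded template without $\nu$ that denotes
$\bigcup\{\up0^n\mid P\text{ accepts }n\}$;
\item a closed template, not guarded in general, that denotes
$\bigcup\{\up0^n\mid P\text{ has an infinite run on }n\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
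Store the channel contents $t$ and the counters in the single word
$t\#0^{x_1}\cdots\#0^{x_r}$. The last counter is \emph{rotated} to the front as
follows: push $\#$ on the left; repeatedly pop $0$ on the right and push $0$ on
the left; pop $\#$ on the right. This turns $v\#0^x$ into $0^y\#v$ for any
$y\leq x$, and the loop cannot run forever. The mirror sequence rotates it
back.

By rotations we can bring any counter, or the end of $t$, to the right end, act
on it, and restore the layout. There $!c$ is $\push_c$, $\inc x$ is $\push_0$,
$\dec x$ is $\pop_0$, and $x\geq M?$ is $\mathit{test}$. The reset $x:=0$ is
$\pop_\#$ followed by $\push_\#$, and $x:=M$ is a reset followed by
$\mathit{fill}$. Finally, $?c$ is the mirror image of $\pop_c$ and needs no
rotation. It stays within $t$ because $t$ contains a separator.

We obtain a machine $P'$ whose configurations are pairs $(q,w)$ with
$w\in B_{m(q)}$, where $m(q)-M\geq1$ is a constant. A step loses letters of
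$\Gamma$ and applies an end operation. Every run of $P$ can be mimicked by
$P'$. Conversely, all that $P'$ can do beyond executing the instructions of $P$
is to discard letters of $\Gamma$, which amounts to losses in $P$. So the two
agree on acceptance and on the existence of infinite runs.

Consider the equations
\begin{equation}
\label{eq-system}
X_q=\bigcup\{\theta_f(X_{q'})\mid q\xrightarrow{f}q'\text{ is a rule of }P'\}.
\end{equation}
Their right-hand sides are always upward-closed. Let the $X_{q'}$ be
upward-closed and let $w\in B_{m(q)}$. A subword of $w$ in the domain of $f$
retains all separators of $w$. So, by Lemma~\ref{lem-ends}, $w$ belongs to the
right-hand side for $q$ iff $(q,w)$ has a successor $(q',w')$ with
$w'\in X_{q'}$.

For the first claim, replace the right-hand side for the final location with
$\up\epsilon$. By induction on the approximants, the least solution has
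$w\in X_q$, for $w\in B_{m(q)}$, iff $(q,w)$ can reach the final location.
Beki\'c's rule~\cite{AN01} expresses each component as a term with nested
$\mu$'s, of elementary size. This term is guarded because every $\theta_f$
starts with $\Cu$. Let $\phi$ be the term for the initial location, and
$m=M+1+r$. The sets $0^*$ and $T=\#^m0^*$ are definable, and the least
superword of $0^n$ in $T$ is the initial word $\#^m0^n$. So
$\Cu(0^*\cap\ins_T(\phi))$ is as required.

For the second claim, do the same with the greatest solution of
\eqref{eq-system}. A configuration in that solution has a successor in it, and
hence an infinite run. Conversely, the upward closures of the sets of words
with an infinite run form a post-fixpoint of \eqref{eq-system}.
\qed
\end{proof}

\section{Lower bounds}
\label{sec-lower}

Proposition~\ref{prop-prog} takes rulers and returns a ruler. We now give a
program for which the new ruler is much longer than the old one, and then
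iterate the construction.

\subsection{Words as fast-growing computations}

Let $\mathcal E$ be the set of strictly increasing $f:\Nat\to\Nat$ with
$f(x)>x$, ordered pointwise. Define
\[
(\Delta_1f)(x)=f^{x+1}(x),\qquad(\Delta_{j+1}f)(x)=(\Delta_j^{x+1}f)(x).
\]
By induction on $j$, $\Delta_j$ is a monotonic map from $\mathcal E$ to itself
with $\Delta_jf\geq f$. Moreover $\Delta_jF_\alpha=F_{\alpha+\omega^{j-1}}$
when $\alpha$ is a multiple of $\omega^{j-1}$.

The letters act on $\mathcal E\times\Nat$: the letter $0$ sends $(f,x)$ to
$(f,f(x))$, and a letter $j\geq1$ sends it to $(\Delta_jf,x)$. Let $\val(w,x)$
be the second component obtained by applying the letters of $w$, from left to
right, to $(F_0,x)$.

Let $r_1(x)=0^{x+1}$. For $j\geq2$, let $r_j(x)$ be the word made of $x+1$
copies of the letter $j-1$ followed by one $0$. We use the rewriting rules
\begin{align}
\label{rule-0}
(v,\;x+1)&\to(0v,\;x),\\
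\label{rule-j}
(u\,r_j(x)\,j\,v,\;x)&\to(u\,j\,0\,v,\;x)
\qquad\text{for $1\leq j<k$ and $u$ without $0$.}
\end{align}
They preserve the number of separators.

\begin{lemma}
\label{lem-val}
\begin{enumerate}
\item $\val$ is monotonic in both arguments, and $\val(w,x)=x$ if $w$ has no
$0$.
\item $\val(\#^M0,M)>F(M-1)$.
\item The rules do not increase $\val$.
\item Some $(w,x)$, where $w\in B_M$ has no $0$, rewrites to $(\#^M0,M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Every letter acts monotonically and never decreases a pair. Only $0$ changes
the second component.

2. The value is
$F_{\omega^{k-2}\cdot M}(M)>F_{\omega^{k-2}\cdot M}(M-1)=F(M-1)$.

3. Rule \eqref{rule-0} preserves the value. In \eqref{rule-j}, the prefix $u$
leads to some $(f,x)$. From there, $j0$ leads to $(\Delta_jf,(\Delta_jf)(x))$.
The word $r_j(x)$ leads to $(f',(\Delta_jf)(x))$ for some $f'\geq f$. So
$r_j(x)j$ leads to a pair that is at least as large as the one for $j0$.

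4. Apply the rules backward from $(\#^M0,M)$. This is possible as long as the
word contains a $0$: use \eqref{rule-0} if the first $0$ starts the word, and
\eqref{rule-j} if it follows the letter $j$. It remains to prove termination.
Give an occurrence of $0$ the weight $\omega^{j_1-1}+\cdots+\omega^{j_n-1}$ (an
ordinal sum), where $j_1,\ldots,j_n$ are the nonzero letters to its left, in
order. A backward step removes the first $0$, or replaces it with finitely many
occurrences of smaller weight. The other weights do not change, because
$\omega^{j-2}\cdot(x+1)+\omega^{j-1}=\omega^{j-1}$ for $j\geq 2$. So the
multiset of weights decreases.
\qed
\end{proof}

\subsection{Growing a ruler}

\begin{lemma}
\label{lem-grow}
There is a closed guarded template $\Theta$, without $\nu$, that for every
$M\geq1$ denotes $\up0^{M'}$ for some $M'>F(M-1)$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop-prog}, we need a program that accepts some input, and
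only accepts inputs larger than $F(M-1)$. It has counters $a,b,y,x$, the last
of which receives the input. It represents $(w,x)$, for $w\in B_M$, by keeping
$w\#$ in the channel.

The program works in \emph{passes} of the form
\[
a:=M;\quad b:=0;\quad\textit{body};\quad b\geq M?;\quad ?\#;\quad !\#.
\]
In the body, every $?\#$ is preceded by $\dec a;\inc b$, which we leave
implicit. Because of $a$, the body reads at most $M$ separators. Because of
$b$, it reads at least $M$ if the pass is completed. The separator after $w$
cannot be lost, so the body never reaches the letters that it has written.
Hence, in a completed pass, the body reads a subword of $w$ that has all $M$
separators. The channel then holds $w'\#$, where $w'$ is a subword of what the
body wrote. Each body below writes back every separator just after reading it,
so $w'\in B_M$ and all offsets are $0$ or $1$.

To \emph{copy} a letter is to read it and write it. The program makes an
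opening pass, then any number of rule passes, then a closing pass.
\begin{itemize}
\item The opening body copies separators, and writes arbitrary letters from
$\{1,\ldots,k-2\}$ at any time.
\item The body for \eqref{rule-0} performs $\dec x;\,!0$ and then copies
letters.
\item The body for \eqref{rule-j} copies some nonzero letters, and then
performs
\[
y:=0;\quad ?(j{-}1);\quad\bigl(?(j{-}1);\,\dec x;\,\inc y\bigr)^*;\quad
x:=0;\quad\bigl(\dec y;\,\inc x\bigr)^*.
\]
It continues with $?0$ if $j\geq2$, then with $?j;\,!j;\,!0$, and then copies
letters.
\item The closing body copies separators and then performs $?0$. After this
pass, the program tests $x\geq M$ and accepts.
\end{itemize}
Without losses, the opening pass can produce any word of $B_M$ that has no $0$,
and the rule passes can follow any rewriting. So some input is accepted, by
Lemma~\ref{lem-val}(4).

Conversely, take an accepting run on $n$. After the opening pass the value is
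at most $n$. Suppose that a pass for \eqref{rule-j} leads from $(w,x)$ to
$(w',x')$, and executes its first loop $h$ times. Then $x'\leq h\leq x$. Also
$u\,r_j(h)\,j\,v\sqsubseteq w$ and $w'\sqsubseteq uj0v$ for some words $u,v$,
where $u$ has no $0$. By Lemma~\ref{lem-val},
\[
\val(w',x')\leq\val(uj0v,h)\leq\val(u\,r_j(h)\,j\,v,h)\leq\val(w,x).
\]
A pass for \eqref{rule-0} gives $w'\sqsubseteq0w$ and $x'\leq x-1$, with the
same conclusion. The closing pass and the final test need
$\#^M0\sqsubseteq w$ and $x\geq M$. Hence $n\geq\val(\#^M0,M)>F(M-1)$.
\qed
\end{proof}

\begin{proposition}
\label{prop-ruler}
Given $n$, one can compute in time $2^{O(n)}$ a closed guarded term of
$L_\mu(\{\Cu,\Ku\})$, without $\nu$, that denotes $\up0^N$ for some
$N>F_{\omega^{k-1}+1}(n)$.
\end{proposition}
\begin{proof}
Start with a term for $\up0^{M_0}$, where $M_0=n+1$. Given a term for
$\up0^{M_i}$, exchange $0$ and $\#$ in its constants to get one for
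$\up\#^{M_i}$. Substitute both in $\Theta$. The result denotes
$\up0^{M_{i+1}}$ with $M_{i+1}-1\geq F(M_i-1)$, and its size has grown by a
constant factor. Take $N=M_{n+1}$.
\qed
\end{proof}

Any finite automaton for $\up0^N$ has more than $N$ states. So this already
bounds from below every evaluation method that outputs an automaton. The
decision problems are no easier.

\subsection{Hardness and undecidability}

\begin{theorem}[Lower bound]
\label{th-lower}
Let $k\geq2$ and let $S$ be mixed. Model checking, satisfiability and
universality of closed guarded $L_\mu(S)$ terms are
$\FF_{\omega^{k-1}+1}$-hard. This holds already for terms with only one of the
two fixpoint binders (and complementation of closed subterms).
\end{theorem}
\begin{proof}
By duality we may assume $S=\{\Cu,\Ku\}$. Take a problem in
$\FF_{\omega^{k-1}+1}$ and an instance $z$. The standard simulation of Turing
machines gives a deterministic counter machine with zero tests, started with
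empty counters, that reaches its final location iff $z$ is a positive instance.
The sum of its counters never exceeds $F_{\omega^{k-1}+1}(n)$, where $n=p(|z|)$
for a suitable $p\in\mathcal F_{\omega^{k-1}}$. The exponential overhead of the
simulation is absorbed in $p$, since
$F_{\omega^{k-1}+1}(n+1)\geq F(F_{\omega^{k-1}+1}(n))$.

We put this machine on a budget, as in~\cite{Sch10}. The program ignores its
input and starts with $b:=M$. It replaces an increment of $x$ with
$\dec b;\inc x$, a decrement with $\dec x;\inc b$, and a zero test with $x:=0$.
When the machine has reached its final location, the program moves the counters
back into $b$, tests $b\geq M$, and accepts. The sum of $b$ and the simulated
counters never recovers from a loss, or from the reset of a nonzero counter. So
the program accepts iff the machine reaches its final location with a counter
sum that stays at most $M$.

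Apply Proposition~\ref{prop-prog}(1), and substitute for the two rulers the
terms given by Proposition~\ref{prop-ruler}. The resulting term denotes
$\Sigma^*$ if $z$ is positive, and $\emptyset$ otherwise. It is computed in
time elementary in $n+|z|$.
\qed
\end{proof}

\begin{theorem}[Unguarded terms]
\label{th-undec}
Let $k\geq2$ and let $S$ be mixed. Model checking, satisfiability and
universality of arbitrary closed $L_\mu(S)$ terms are undecidable.
\end{theorem}
\begin{proof}
Again assume $S=\{\Cu,\Ku\}$. We follow Mayr's argument for lossy counter
machines~\cite{Mayr03}. Let $M=1$, and simulate a deterministic counter machine
as above, now with the input as budget. Each simulated step also moves one unit
from the budget to a clock. When the machine halts, the program moves the clock
and the counters back into the budget, resets them, and starts a new round.

If the machine halts, there is an infinite run on every large input.
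Conversely, in an infinite run the sum of all counters is eventually constant
from one simulated step to the next. From then on, every round ends because the
clock is bounded, and every new round is faithful. So the machine halts.

Proposition~\ref{prop-prog}(2) thus gives a term $\phi$ whose value is nonempty
iff the machine halts. This value is upward-closed. So
$\overline{\Ku(\overline\phi)}$, which denotes its downward closure, is
$\Sigma^*$ if the machine halts and $\emptyset$ otherwise.
\qed
\end{proof}

\section{Upper bounds}
\label{sec-upper}

We now analyse the iterative procedure, run on minimal deterministic automata
(DFAs). In this section, constants may be arbitrary regular languages given by
DFAs.

Applying a length function theorem to each fixpoint in turn is not enough. The
inner fixpoints would control the outer iteration, and the ordinal index would
grow with the nesting depth. We avoid this by showing that the size of an
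upward closure or kernel can be bounded independently of the downward-closed
sets in its argument.

\subsection{Descending sets and ideals}

A set $V$ is \emph{$s$-descending} if there is a DFA with at most $s$ states
such that $v\in V$ implies $u\in V$ whenever $u\sqsubseteq v$ and $u,v$ lead to
the same state. It is \emph{$s$-ascending} if $\overline V$ is $s$-descending.
Consider a positive Boolean combination of downward-closed sets and of
languages with DFAs of sizes $s_1,\ldots,s_n$. It is
$(s_1\cdots s_n)$-descending, as witnessed by the product DFA.

An \emph{ideal} is a nonempty, downward-closed, directed set of words. An ideal
included in a finite union of downward-closed sets is included in one of them.
The ideals are exactly the finite products of \emph{atoms} $\{a,\epsilon\}$ and
$A^*$, where $a\in\Sigma$ and $\emptyset\neq A\subseteq\Sigma$
(see~\cite{ACBJ04,GS16}).

Given a DFA with $s$ states, record for each word the transitions of its run
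that leave a strongly connected component, together with the last state. A
\emph{piece} is the set of all words with a given record. There are at most
$s(ks)^s$ pieces. The words of a piece $P$ have the form
$y_0a_1y_1\cdots a_ty_t$ with $t<s$, where $y_i$ labels a path between two
prescribed states of one component. Two such paths can be joined by a return
path, so $P$ is directed. Moreover
\[
\Cd(P)=A_0^*\{a_1,\epsilon\}A_1^*\cdots\{a_t,\epsilon\}A_t^*,
\]
where $A_i$ is the set of labels inside the $i$th component. This is an ideal
with fewer than $2s$ atoms.

\begin{lemma}
\label{lem-desc}
There is an elementary function $\eta$ such that, if $V$ is $s$-descending:
\begin{enumerate}
\item $\overline{\Ku(V)}$ is the union of the ideals $\Cd(P)$ over the pieces
$P\not\subseteq V$ of the witnessing DFA, and $\Cd(P)=\Cd(P\setminus V)$ for
these pieces;
\item $\Cu(V)$ and $\Ku(V)$ have DFAs with at most $\eta(s)$ states;
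\item so has $V$ itself, if it is also $s$-ascending.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $u\in P\setminus V$ and $v\in P$. They have a common superword in $P$,
and it is outside $V$. So $\Cd(P)=\Cd(P\setminus V)$. Now use
$\overline{\Ku(V)}=\Cd(\overline V)$.

2. For $\Ku(V)$ this follows from item 1. The run of a minimal word of $V$ has
no loop, so $\Cu(V)$ is a union of sets $\up u$ with $|u|<s$.

3. Take the product of the two witnessing DFAs. By directedness, each of its
pieces is included in $V$ or disjoint from $V$. So $V$ is a union of pieces.
\qed
\end{proof}

With a product of atoms we associate the vector $(n_k,\ldots,n_1,n_0)$, where
$n_0$ counts the atoms $\{a,\epsilon\}$, and $n_i$ counts the atoms $A^*$ with
$|A|=i$. The \emph{rank} $\rk(I)$ of an ideal is the lexicographically least
vector of a product that denotes $I$.

\begin{lemma}
\label{lem-rank}
If $J\subsetneq I$ are ideals, then $\rk(J)<_{\mathrm{lex}}\rk(I)$. If $I$ is a
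product of $n'$ atoms, then the entries of $\rk(I)$ sum to at most $n'$.
\end{lemma}
\begin{proof}
Let $I=E_1\cdots E_n$ be a product that realizes the rank. Take a cofinal
increasing sequence in $J$ and factor its words along $E_1,\ldots,E_n$. By
Higman's Lemma, all $n$ factors increase along some infinite subsequence. They
generate ideals $J_i\subseteq E_i$ with $J=J_1\cdots J_n$, and $J_i\neq E_i$
for some $i$. A proper subideal of $A^*$ only has atoms $\{a,\epsilon\}$ and
$B^*$ with $B\subsetneq A$. A proper subideal of $\{a,\epsilon\}$ is the empty
product. So $J$ has a smaller vector.

Now let $I=E'_1\cdots E'_{n'}$. Put $w_i=a$ if $E'_i=\{a,\epsilon\}$. Put
$w_i=z^n$ if $E'_i=A^*$, where $z$ has alphabet $A$ and length at least two.
Factoring $w_1\cdots w_{n'}$ along $E_1,\ldots,E_n$ makes $n-1$ cuts. So for
each $i$, the letter $a$, or some copy of $z$, lies within a single factor, say
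the one with index $\pi(i)$. Then $E'_i\subseteq E_{\pi(i)}$, the map $\pi$ is
nondecreasing, and $E_{\pi(i)}$ is starred if $\pi(i)=\pi(i+1)$. Hence $I$ is
already the product of the atoms with an index in the image of $\pi$. By
minimality $\pi$ is onto, and $n\leq n'$.
\qed
\end{proof}

\subsection{Bad sequences}

A sequence is \emph{bad} if no element is below or equal to a later one. Let
$g$ be primitive recursive and strictly increasing, with $g(x)>x$. A sequence
is \emph{$(g,s)$-controlled} if its element at position $e=0,1,\ldots$ has size
less than $g^e(s)$. The size of a word is its length, and the size of a vector
is its largest entry.

\begin{fact}[Length function theorem~{\cite[Theorem~5.3]{SS11}}]
\label{fact-length}
The length of $(g,s)$-controlled bad sequences over $\Sigma^*$ is bounded by a
function of $s$ in $\mathcal F_{\omega^{k-1}}$. Over $\Nat^d$, for fixed $d$,
it is bounded by a primitive recursive function of $s$.
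\end{fact}

We need the dependence on the number of disjoint copies of $\Sigma^*$. Let
$(j,w)$ be below $(j',w')$ if $j=j'$ and $w\sqsubseteq w'$, and let its size be
$|w|$.

\begin{lemma}
\label{lem-length}
There is a constant $c$, depending on $g$, such that for $1\leq p\leq s$, the
length $\ell$ of any $(g,s)$-controlled bad sequence over
$\{1,\ldots,p\}\times\Sigma^*$ satisfies $g^\ell(s)\leq F^{cp}(s)$.
\end{lemma}
\begin{proof}
Cut the sequence before the first occurrence of each index $j$. This gives at
most $p$ phases. Consider a phase that starts at position $e_0$, and let
$n=g^{e_0}(s)$. It suffices to show that its length $\ell'$ satisfies
$g^{\ell'}(n)\leq F^c(n)$.

Let $(j,w)$ be an element of the phase other than the first one. Let
$z=z_1z_2\cdots$ be the first word with index $j$ in the whole sequence. Then
$|z|<n$ and $z\not\sqsubseteq w$. So
$w=y_1z_1\cdots y_{t-1}z_{t-1}y_t$ for some $t<n$, where $z_i$ does not occur
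in $y_i$. Obtain $y'_i\in\Gamma^*$ from $y_i$ by exchanging the letters $z_i$
and $\#$, and let $y'_i=\epsilon$ for $i>t$. Encode $(j,w)$ as
\[
0^j\#0^{n-j}\#0^t\#0^{n-t}\#y'_1\#\cdots\#y'_n.
\]
All codes have the same number of separators. So an embedding between two codes
forces the same $j$ and $t$, and yields an embedding between the original
words. A code has length at most $|w|+6n$. Hence the codes form a
$(7g,7g(n))$-controlled bad sequence over $\Sigma^*$. By
Fact~\ref{fact-length}, $\ell'$ is bounded by a fixed iterate of $F$ at $n$,
and therefore so is $g^{\ell'}(n)$.
\qed
\end{proof}

\subsection{The size of approximants}

The next lemma separates the upward operators of a term from its downward
operators. It refines the decomposition used in~\cite[Lemma~2.3]{BBS06}. We
treat constants as free variables.

\begin{lemma}
\label{lem-normal}
Let $\psi(\bX)$ be a guarded term without complementation. There exist
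\begin{itemize}
\item operators $G_1,\ldots,G_p\in\{\Cu,\Ku\}$ that occur in $\psi$, with
$p\leq|\psi|$,
\item a monotonic map $\bX\mapsto\bD(\bX)$ to tuples of downward-closed sets,
\item positive Boolean expressions $\beta_0,\ldots,\beta_p$,
\end{itemize}
such that $\sem\psi(\bX)=\beta_0(\bX,\bU,\bD(\bX))$, where
$\bU=(U_1,\ldots,U_p)$ is the least solution of
\[
U_j=G_j\bigl(\beta_j(\bX,\bU,\bD(\bX))\bigr),\qquad j=1,\ldots,p.
\]
A variable that is upward-guarded in $\psi$ does not occur in $\beta_0$. A
variable that is downward-guarded occurs in none of $\beta_0,\ldots,\beta_p$.
\end{lemma}
\begin{proof}
By induction on $\psi$. For a variable $X$ take $\beta_0=X$. For $\cup$ and
$\cap$, juxtapose the two systems. If $\psi$ starts with $\Cd$ or $\Kd$, take
$p=0$ and $\beta_0=D_1$, with $D_1(\bX)=\sem\psi(\bX)$. In the remaining cases,
primes refer to the data for the immediate subterm $\psi'$.

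If $\psi=G(\psi')$ with $G\in\{\Cu,\Ku\}$, add an equation $U=G(\beta'_0)$ and
take $\beta_0=U$.

If $\psi$ is $\nu Z.\psi'$ or $\mu Z.\psi'$, let $V=\sem\psi(\bX)$ and
$\bD(\bX)=\bD'(\bX,V)$. This is monotonic in $\bX$. In the $\nu$ case, $Z$
occurs in no $\beta'_j$ and $V=\sem{\psi'}(\bX,V)$, so we keep the same
expressions.

In the $\mu$ case, fix $\bX$ and write $\sem{\psi'}(Z)=\Phi(Z,\bD'(Z))$, where
$\Phi$ is the monotonic map given by the system for $\psi'$. Then $V$ is a
fixpoint of $\Phi(\cdot,\bD'(V))$. The least fixpoint $V'\subseteq V$ of that
map satisfies $\Phi(V',\bD'(V'))\subseteq V'$, whence $V\subseteq V'$. So
$V=V'$. By Beki\'c's rule, $V$ is the $Z$-component of the least solution of
$Z=\beta'_0$, $U_j=G_j(\beta'_j)$, with $\bD'(V)$ held fixed. Since $Z$ does
not occur in $\beta'_0$, we take $\beta_0=\beta'_0$ and substitute it for $Z$
in the other expressions.

Each case preserves the claims on guarded variables.
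\qed
\end{proof}

\begin{lemma}
\label{lem-approx}
Let $\mu Z.\psi$ or $\nu Z.\psi$ be a guarded term of size at most $n$, without
complementation. Assume that its constants and the values of its free variables
have DFAs with at most $s$ states, where $s\geq n$. Then all its approximants
have DFAs with at most $F^{cn}(s)$ states, for a constant $c$. If the set of
operators in $\psi$ is not mixed, the bound can be replaced with a primitive
recursive function of $s$.
\end{lemma}
\begin{proof}
We show that the approximants are $s'$-descending, for some $s'$ within the
stated bounds. By duality they are then also $s'$-ascending, and
Lemma~\ref{lem-desc}(3) concludes. Note that the dual of a set of operators is
mixed iff the set is.

\smallskip\noindent\emph{Reduction to one system.}
Apply Lemma~\ref{lem-normal} to $\psi$, and leave the parameters other than $Z$
implicit. For either binder, $Z$ does not occur in $\beta_0$. Take any
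increasing sequence $\bD^0\subseteq\bD^1\subseteq\cdots$ of tuples of
downward-closed sets. Consider the least solution of the infinite system
\begin{equation}
\label{eq-rounds}
Z^0=\emptyset,\qquad Z^{i+1}=\beta_0(\bU^i,\bD^i),\qquad
U^i_j=G_j\bigl(\beta_j(Z^i,\bU^i,\bD^i)\bigr).
\end{equation}
It can be found one $i$ at a time. Let $V_0,V_1,\ldots$ be the approximants of
our term. In the $\mu$ case, the choice $\bD^i=\bD(V_i)$ gives $Z^i=V_i$ for
all $i$. In the $\nu$ case, $Z$ occurs in no $\beta_j$, and the constant
sequence $\bD(V_i),\bD(V_i),\ldots$ gives $Z^1=V_{i+1}$. So it suffices to
prove that all $Z^i$ in \eqref{eq-rounds} are $s'$-descending, with $s'$
independent of the $\bD^i$.

We solve \eqref{eq-rounds} for all $i$ in parallel. Let $U_j^{i,0}=\emptyset$,
$Z^{0,d}=\emptyset$, and
\[
Z^{i+1,d}=\beta_0(\bU^{i,d},\bD^i),\qquad
R^{i,d}_j=\beta_j(Z^{i,d},\bU^{i,d},\bD^i),\qquad
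U^{i,d+1}_j=G_j(R^{i,d}_j).
\]
By induction on $d$, these sets increase with both $i$ and $d$. The set
$R^{i,d}_j$ is a positive Boolean combination of the parameters, of
downward-closed sets, and of the components of $\bU^{i,d}$ and (if $i>0$)
$\bU^{i-1,d}$. Only these components depend on $d$.

If these components and the parameters have DFAs with at most $x\geq n$ states,
then $R^{i,d}_j$ is $x^{3x}$-descending, as witnessed by their product. Fix a
strictly increasing elementary $g$ with $g(x)>\eta(x^{3x})+2x^{3x}$. By
Lemma~\ref{lem-desc}(2), every $U^{i,d}_j$ has a DFA with at most $g^d(s)$
states, \emph{whatever $i$ is}.

Call $d$ \emph{active} if $\bU^{i,d+1}\neq\bU^{i,d}$ for some $i$. If $d$ is
not active, we have reached the least solution of \eqref{eq-rounds}, and each
$Z^i=Z^{i,d}$ is $g^{d+1}(s)$-descending. It remains to bound the active $d$.

\smallskip\noindent\emph{The general case.}
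Say that $w$ \emph{enters at} $(i,j,d)$ if
$w\in U^{i,d+1}_j\setminus U^{i,d}_j$. If this happens with $d\geq1$, then
$R^{i,d}_j\setminus R^{i,d-1}_j$ is nonempty. Moreover:
\begin{quote}
($\dagger$) every word of $R^{i,d}_j\setminus R^{i,d-1}_j$ enters at
$(i',j',d-1)$ for some $j'$ and some $i'\in\{i-1,i\}$.
\end{quote}
So an active $d$ yields words $w_0,\ldots,w_d$, where $w_e$ enters at
$(i_e,j_e,e)$ and $i_0\leq\cdots\leq i_d$. Any such sequence $(j_e,w_e)_e$ is
bad. Indeed, let $e<e'$ and $j_e=j_{e'}=j$. Then the upward-closed set
$U_j^{i_{e'},e'}$ includes $U_j^{i_e,e+1}$, so it contains $w_e$, but it does
not contain $w_{e'}$.

We may take $w_e$ minimal in $U^{i_e,e+1}_{j_e}$, so that $|w_e|<g^{e+1}(s)$.
Lemma~\ref{lem-length} gives $g^{d+2}(s)\leq F^{cp}(g(s))$. As $p\leq n$, this
proves the first bound, for a larger $c$.

\smallskip\noindent\emph{All $G_j$ are $\Cu$.}
A word that enters at $(i,j,d)$, with $d\geq1$, now has a subword in
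$R^{i,d}_j\setminus R^{i,d-1}_j$. By ($\dagger$), we can choose the sequence so
that $w_0\sqsubseteq\cdots\sqsubseteq w_d$. Since it is bad, the $j_e$ are
distinct, and $d<p$.

\smallskip\noindent\emph{All $G_j$ are $\Ku$.}
Say that an ideal is \emph{hit at} $(i,j,d)$ if it is disjoint from $U^{i,d}_j$
and meets $U^{i,d+1}_j$. If $w$ enters at $(i,j,d)$, then $\Cd(\{w\})$ is hit
there.

Let $J$ be hit at $(i,j,d)$ with $d\geq1$. Apply Lemma~\ref{lem-desc}(1) to
$R^{i,d-1}_j$ and the product DFA above. It gives a piece $P$ such that the
ideal $I=\Cd(P)=\Cd(P\setminus R^{i,d-1}_j)$ includes $J$ and is disjoint from
$U^{i,d}_j$. So $I$ is also hit at $(i,j,d)$, and it has fewer than $g^d(s)$
atoms. Since $I$ meets $\Ku(R^{i,d}_j)$, some $w\in P\setminus R^{i,d-1}_j$
lies in $R^{i,d}_j$. By ($\dagger$), $w$ enters at some $(i',j',d-1)$. All
words of $P$ lead to the same state of the product DFA as $w$. Hence $P$, and
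with it $I$, is disjoint from $U^{i',d-1}_{j'}$. As $w\in I$, the ideal $I$ is
hit at $(i',j',d-1)$.

Repeating this from an active $d$, we obtain ideals
$I_1\supseteq\cdots\supseteq I_d$, where $I_e$ has fewer than $g^e(s)$ atoms
and is hit at $(i_e,j_e,e)$, and $i_1\leq\cdots\leq i_d$. Let $e<e'$ and
$j_e=j_{e'}=j$. Then $U_j^{i_{e'},e'}$ meets $I_e$ but not $I_{e'}$, so
$I_{e'}\subsetneq I_e$. By Lemma~\ref{lem-rank}, the vectors
$(j_e,p-j_e,\rk(I_e))$ form a $(g,g(s))$-controlled bad sequence over
$\Nat^{k+3}$. By Fact~\ref{fact-length}, $d$ is bounded by a primitive
recursive function of $s$, and so is $g^{d+2}(s)$.
\qed
\end{proof}

\begin{theorem}[Upper bounds]
\label{th-upper}
Fix $k\geq2$. Let $\phi$ be a closed guarded term of the bare calculus,
possibly with DFAs as additional constants, and let $n$ be its total size. The
iterative procedure evaluates $\phi$ in time $F_{\omega^{k-1}+1}(O(n^3))$. If
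the set of operators in $\phi$ is not mixed, it does so in primitive recursive
time.
\end{theorem}
\begin{proof}
First take a term of size at most $n$ without complementation, whose constants
have DFAs with at most $s\geq n$ states. Apply Lemma~\ref{lem-approx} from the
outermost fixpoints inward. Every approximant met during the evaluation has a
DFA with at most $N=F^{cn^2}(s)$ states.

The approximants of one iteration are distinct until it stops. So its length is
at most the number of DFAs with $N$ states. Every other set that the procedure
computes comes from approximants and constants by at most $n$ operations, each
of at most exponential cost. Thus the running time and the size of the result
are primitive recursive in $N$, and bounded by $F^{c'n^2}(s)$ for a constant
$c'$.

In a general term, complemented subterms are closed. They are evaluated
innermost first, and then act as constants. There are at most $n$ such stages,
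so the total time is $F^{O(n^3)}(n)\leq F_{\omega^{k-1}+1}(O(n^3))$. If the
operators are not mixed, the same argument iterates a primitive recursive
function $O(n^2)$ times.
\qed
\end{proof}

Together with Theorem~\ref{th-lower}, this settles all sixteen choices of $S$.

\begin{corollary}[Dichotomy for the bare calculus]
Fix $k\geq2$ and $S\subseteq\{\Cu,\Cd,\Ku,\Kd\}$. Model checking,
satisfiability and universality of closed guarded $L_\mu(S)$ terms are
$\FF_{\omega^{k-1}+1}$-complete if $S$ contains $\{\Cu,\Ku\}$ or
$\{\Cd,\Kd\}$. Otherwise they are primitive recursive. The same holds when
arbitrary regular constants are allowed.
\end{corollary}

\begin{remark}
Constants of length two are needed for the lower bound. With constants of
length at most one, membership in any definable set depends only on which
letters occur in a word, and all four operators preserve this property. The
algebra is then finite.
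\qed
\end{remark}

\section{Conclusion}

The finite convergence theorem of~\cite{BBS06} cannot be given a primitive
recursive bound by removing the transition operators from the algebra. Over $k$
letters, the subword ordering and finitely many constants already force level
$\omega^{k-1}+1$, and the plain iterative procedure stays at that level. In the
bare algebra the cost comes from using a closure together with the kernel of
the same direction. The applications to channel systems in~\cite{BBS06} use
only $\Cu$ and $\Kd$ as guards, so their cost has a different source, namely
the predecessor operators.

We have not determined the exact complexity for sets of operators that are not
mixed. In particular, we do not know whether it is always elementary.

\begin{thebibliography}{99}

\bibitem{ACBJ04}
P.~A. Abdulla, A.~Collomb-Annichini, A.~Bouajjani, and B.~Jonsson.
Using forward reachability analysis for verification of lossy channel systems.
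\emph{Formal Methods in System Design}, 25(1):39--65, 2004.

\bibitem{AN01}
A.~Arnold and D.~Niwi\'nski.
\emph{Rudiments of $\mu$-Calculus}. Elsevier, 2001.

\bibitem{BBS06}
C.~Baier, N.~Bertrand, and Ph.~Schnoebelen.
On computing fixpoints in well-structured regular model checking, with
applications to lossy channel systems.
In \emph{LPAR 2006}, LNCS 4246, pages 347--361. arXiv:cs/0606091.

\bibitem{BS13}
N.~Bertrand and Ph.~Schnoebelen.
Computable fixpoints in well-structured symbolic model checking.
\emph{Formal Methods in System Design}, 43(2):233--267, 2013.

\bibitem{CS08}
P.~Chambart and Ph.~Schnoebelen.
The ordinal recursive complexity of lossy channel systems.
In \emph{LICS 2008}, pages 205--216.

\bibitem{CMM13}
W.~Czerwi\'nski, W.~Martens, and T.~Masopust.
Efficient separability of regular languages by subsequences and suffixes.
In \emph{ICALP 2013}.

\bibitem{GS16}
J.~Goubault-Larrecq and S.~Schmitz.
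Deciding piecewise testable separability for regular tree languages.
In \emph{ICALP 2016}.

\bibitem{HSZ17}
S.~Halfon, Ph.~Schnoebelen, and G.~Zetzsche.
Decidability, complexity, and expressiveness of first-order logic over the
subword ordering. In \emph{LICS 2017}. arXiv:1701.07470.

\bibitem{KS13}
P.~Karandikar and S.~Schmitz.
The parametric ordinal-recursive complexity of Post embedding problems.
In \emph{FoSSaCS 2013}. arXiv:1211.5259.

\bibitem{KS19}
P.~Karandikar and Ph.~Schnoebelen.
The height of piecewise-testable languages and the complexity of the logic of
subwords. \emph{Logical Methods in Computer Science}, 15(2), 2019.

\bibitem{LS21}
R.~Lazi\'c and S.~Schmitz.
The ideal view on Rackoff's coverability technique.
\emph{Information and Computation}, 277, 2021.

\bibitem{Mayr03}
R.~Mayr.
Undecidable problems in unreliable computations.
\emph{Theoretical Computer Science}, 297:337--354, 2003.

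\bibitem{Sch16}
S.~Schmitz.
Complexity hierarchies beyond Elementary.
\emph{ACM Transactions on Computation Theory}, 8(1), 2016.

\bibitem{SS11}
S.~Schmitz and Ph.~Schnoebelen.
Multiply-recursive upper bounds with Higman's Lemma.
In \emph{ICALP 2011}, LNCS 6756, pages 441--452. arXiv:1103.4399.

\bibitem{Sch10}
Ph.~Schnoebelen.
Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets.
In \emph{MFCS 2010}.

\end{thebibliography}

\end{document}
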